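\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,natbib,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\title{Memory Can Destroy the Convergence of Broyden Acceleration for MM Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The limited-memory method L-BQN of Agarwal and Xu accelerates a majorization-minimization (MM) algorithm by correcting a scaled identity matrix with the current secant pair and $m$ earlier ones. The earlier pairs are meant to add robustness. We ask whether they can instead destroy convergence that the method has without them. At $m=0$ the method is exactly SQUAREM, which converges locally whenever the MM map has a symmetric contractive Jacobian. For every $m\ge3$, we construct a $C^\infty$ strongly convex objective on $\R^3$ for which unit-step L-BQN, applied to the gradient MM map, diverges to infinity from points arbitrarily close to the minimizer. Every secant pair in these runs is exact for the Jacobian at the minimizer, and dimension three is the smallest possible. Without symmetry, a single quadratic MM algorithm defeats every $m\ge1$. We then give a remedy. In the symmetric case, capping the scale factor at $4+2\sqrt2$ restores local linear convergence, uniformly in $m$. This is the exact threshold for fixed scale factors.
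\end{abstract}

\section{Introduction}

Many estimation problems in statistics are solved by iterating a simple map. Expectation-maximization \citep{dlr} and the broader family of majorization-minimization (MM) algorithms \citep{lange} replace an objective $f:\R^p\to\R$ with a sequence of easier surrogates. The result is an update $\bx_{k+1}=F(\bx_k)$ that never increases $f$. Progress can be slow, and it is common to wrap $F$ in an accelerator that seeks a root of the residual $G(\bx)=F(\bx)-\bx$ using only evaluations of $F$.

Such accelerators differ in how much they remember. SQUAREM \citep{vr} builds each step from the current iterate alone, while quasi-Newton schemes \citep{jj,zal} carry secant information forward. \citet{ax} introduced a Broyden method, BQN, whose secants are taken along the MM step, and proved that it converges locally from a good initial matrix. For large problems they proposed L-BQN, which rebuilds the matrix at every iteration from a scaled identity and a short history of secant pairs. They suggested keeping between $3$ and $20$ past pairs, argued that these make the approximation more robust, and left its convergence for future study.

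The robustness argument is appealing, since near the solution every stored pair is an almost exact observation of the same Jacobian. This leads to our question: \emph{can remembering exact secant pairs make a convergent accelerator diverge?}

We show that it can, for every memory length in the suggested range and beyond. The failure occurs in a favorable setting, that of Landweber's gradient map for a smooth strongly convex function of three variables, where the memoryless method is locally convergent. Its cause is an interaction between the stored pairs and the changing scale of the identity matrix. Once this is isolated, a one-line modification yields a convergence theorem that holds for all memory lengths at once and needs no good initial matrix.

Section~\ref{sec:back} recalls the method and related results. Section~\ref{sec:main} identifies L-BQN as SQUAREM with memory, gives a first counterexample, and establishes convergence of the capped variant. Section~\ref{sec:div} presents the main divergence theorem and the sharpness of the constant. The longer proofs follow the discussion, in the Appendix.

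\section{Background: MM and Limited-Memory Acceleration}\label{sec:back}

Throughout, $\|\cdot\|$ denotes the Euclidean norm or its induced operator norm. Two evaluations of $F$ at iteration $k$ provide a secant pair and an orthogonal projection,
\[
\bu_k=G(\bx_k),\qquad \bv_k=G(F(\bx_k))-G(\bx_k),\qquad W_k=I-\frac{\bv_k\bv_k^T}{\bv_k^T\bv_k}.
\]
Let $k_0=\max\{k-m,0\}$, so that a run starts with an empty memory. L-BQN applies Broyden's inverse update to $-\theta_kI$ once for each of the pairs $k_0,\dots,k$:
\begin{equation}\label{eq:method}
\bx_{k+1}=\bx_k-H_k\bu_k,\qquad
H_k=-\theta_k\Pi_k+\sum_{j=k_0}^{k}\frac{\bu_j\bv_j^T}{\bv_j^T\bv_j}W_{j+1}\cdots W_k,
\end{equation}
where $\Pi_k=W_{k_0}\cdots W_k$. The scale factor of \citet[Section 3.1]{ax} is
\begin{equation}\label{eq:scale}
\theta_k=-\nu_k,\qquad \nu_k=\bu_k^T\bv_k/\bv_k^T\bv_k .
\end{equation}
The run stops if $\bu_k=0$. We study the unit-step iteration \eqref{eq:method}, which is also the setting of their theory for BQN. Their experiments add a steplength rule and a monotonicity check, which we do not include.

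We call a method \emph{locally convergent} at $\bx^*$ if every run started sufficiently near $\bx^*$ converges to it. We use two assumptions.

\begin{ass}[A1]
$G$ is differentiable near $\bx^*$, $G(\bx^*)=0$, and $A=-dG(\bx^*)$ is nonsingular. For some $L,d>0$, we have $\|dG(\bx)+A\|\le L\|\bx-\bx^*\|^d$ near $\bx^*$.
\end{ass}

\begin{ass}[A2]
$A$ is symmetric, with eigenvalues $0<\lambda_1\le\dots\le\lambda_p<1$.
\end{ass}

A1 is the smoothness assumption of \citet{ax}. Under A2, we write $\kappa=\lambda_p/\lambda_1$ for the condition number and $\tau=1-\lambda_1$ for the rate of the unaccelerated algorithm. The basic example is Landweber's method. If a smooth strongly convex $f$ is normalized so that $d^2f\prec I$, then majorizing it by a quadratic with Hessian $I$ gives
\begin{equation}\label{eq:landweber}
F(\bx)=\bx-\nabla f(\bx),\qquad A=d^2f(\bx^*).
\end{equation}
For a general smooth surrogate $g$ with $d^2g\succ d^2f\succ0$ at $\bx^*$, one has $A=(d^2g)^{-1}d^2f$. Then A2 holds in coordinates for which $d^2g=I$ at $\bx^*$.

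\subsection{Existing results on memory and convergence}

For several related methods, convergence holds regardless of memory length. This is so for L-BFGS with a line search on uniformly convex functions \citep{ln}. It is also so, under regularity conditions, for limited memory steepest descent on quadratics \citep{cg}. Anderson acceleration converges on affine contractions for every window size, and locally on smooth contractions if its weights stay bounded \citep{tk}. \citet{lz} bound its rate by comparing the least-squares step with a trial polynomial. Our convergence proof uses this standard comparison together with the bounded deterioration argument of \citet{bdm}.

The closest negative result we know is that of \citet{qld}. They show that Anderson acceleration with memory at least two can diverge, from a suitable starting point, on gradient maps of smooth strongly convex functions. That divergence is driven by nonlinearity, since the method converges on the linearized problem. The growth we find for L-BQN belongs to the linearized recurrence itself. We know of no earlier convergence or divergence theorem for L-BQN with $m\ge1$.

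Our constructions borrow two general devices. Self-similar orbits appear in counterexamples for BFGS \citep{dai}. Smooth perturbation of a quadratic is used by \citet{kdg} to send a subspace method onto a prescribed orbit.

\section{L-BQN as SQUAREM with memory}\label{sec:main}

\citet{ax} associate $m=0$ with the STEM method, which uses the matrix $\nu_kI$ directly. Their nested formula \eqref{eq:method} still applies the current pair when $m=0$, however, and then gives
\[
\bx_{k+1}=\bx_k-2\nu_k\bu_k+\nu_k^2\bv_k .
\]
This is SQUAREM with its first steplength. Its convergence is essentially the result of \citet{rs} for the Cauchy--Barzilai--Borwein method. We include a short proof, since it is our baseline.

\begin{proposition}\label{prop:sq}
Under A1 and A2, L-BQN with $m=0$ and scale \eqref{eq:scale} is locally convergent.
\end{proposition}

\begin{proof}
First let $G(\bx)=-A\bx$, so that $\bx_{k+1}=(I-\theta_kA)^2\bx_k$. Let $c_i$ be the coordinates of $\bx_k$ in an orthonormal eigenbasis, and put $t_i=\theta_k\lambda_i\ge1/\kappa$. Eq.~\eqref{eq:scale} says that $\sum_i t_i^3(1-t_i)c_i^2=0$. Adding this sum to $\sum_i(1-t_i)^4c_i^2$ gives
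\[
\|\bx_{k+1}\|^2=\sum_i(1-t_i)(1-3t_i+3t_i^2)c_i^2\le(1-1/\kappa)\|\bx_k\|^2 .
\]
Under A1, the update differs from that of the linearized map by $O(\|\bx_k-\bx^*\|^{1+d})$. It therefore still contracts the error near $\bx^*$.
\end{proof}

\paragraph{Deriving the residual recurrence.}
The update $H\mapsto HW_j+\bu_j\bv_j^T/\bv_j^T\bv_j$ replaces $I+AH$ with $(I+AH)W_j+(\bv_j+A\bu_j)\bv_j^T/\bv_j^T\bv_j$. Hence
\begin{equation}\label{eq:error}
I+AH_k=(I-\theta_kA)\Pi_k+\sum_{j=k_0}^k\frac{(\bv_j+A\bu_j)\bv_j^T}{\bv_j^T\bv_j}W_{j+1}\cdots W_k .
\end{equation}
Call a pair \emph{exact} if $\bv_j=-A\bu_j$. For exact pairs the sum vanishes. In particular, when $G(\bx)=-A\bx$,
\begin{equation}\label{eq:rec}
\bu_{k+1}=(I-\theta_kA)\Pi_k\bu_k .
\end{equation}
Here $W_j$ projects onto $(A\bu_j)^\perp$, and \eqref{eq:scale} becomes $\theta_k=\bu_k^TA\bu_k/\|A\bu_k\|^2$. With that scale, $W_k\bu_k=(I-\theta_kA)\bu_k$. Memory therefore inserts the old projections between the two factors of the SQUAREM step.

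\paragraph{Illustrative Example.}
Let $\be_1,\dots,\be_4$ be the standard basis of $\R^4$, and put $\ba=\be_1+12\be_3$ and $\bb=\be_2+30\be_3+\be_4$. Define $A$ on the basis $\ba,\bb,\be_1,\be_2$ by
\[
A\ba=\be_3,\qquad A\bb=\be_4,\qquad (I-12A)\be_1=\bb,\qquad (I-A)\be_2=-\tfrac32\ba .
\]
Take any $m\ge1$ and start \eqref{eq:rec} at $\bu_0=\ba$. Then $\theta_0=12$, $\Pi_0\bu_0=\be_1$ and $\bu_1=\bb$. Next, $\theta_1=1$, $\Pi_1\bu_1=\be_2$ and $\bu_2=-\frac32\ba$. Each later $\Pi_k$ deletes the third and fourth coordinates, so $\bu_{2k}=(-\frac32)^k\ba$. The same growth occurs from every nonzero multiple of this starting point.

To see that $F(\bx)=\bx-A\bx$ is an MM map, note that $\be_1=(I-12A)\ba$, $\bb=(I-12A)^2\ba$ and $\be_2=(I-A)\bb-30A\ba$. Thus $\ba$ is a cyclic vector, and the eigenvalues of $A$ solve
\[
(1-\lambda)\{(1-\lambda)(1-12\lambda)^2-30\lambda\}=-\tfrac32 .
\]
At $\lambda=0,\frac14,\frac12,\frac56,1$ the left side equals $1,-\frac{27}8,-\frac54,-\frac{23}{12},0$. There are therefore four distinct roots in $(0,1)$, and $A=C^{-1}DC$ with $D$ diagonal and $0\prec D\prec I$. The map $F$ comes from
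\[
f(\bx)=\tfrac12\bx^TC^TDC\bx,\qquad
g(\bx\mid\bx_k)=f(\bx)+\tfrac12(\bx-\bx_k)^TC^T(I-D)C(\bx-\bx_k).
\]
We have proved the following.

\begin{proposition}\label{prop:example}
There is a globally convergent MM algorithm for a strongly convex quadratic on $\R^4$ for which L-BQN with scale \eqref{eq:scale} fails to be locally convergent for every $m\ge1$.
\end{proposition}

\paragraph{Intuition.}
The matrix in this example is not symmetric, so one might blame a poor choice of coordinates. Section~\ref{sec:div} shows that symmetry does not remove the difficulty. A large $\theta_k$ amplifies the residual in directions of high curvature. SQUAREM tolerates this because its later steps remove those components. A stored projection, though it cannot increase a norm, can first transfer part of the amplified residual into a direction of low curvature, where it survives. This suggests limiting the amplification.

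\subsection{A capped variant}

Given $\Theta>0$, the \emph{capped} method replaces \eqref{eq:scale} with
\begin{equation}\label{eq:cap}
\theta_k=\min\{-\nu_k,\Theta\}.
\end{equation}
Only the initial matrix is capped. The secant equation $H_k\bv_k=\bu_k$ still holds, so the method can take long steps along slowly converging directions. The cost per iteration is unchanged.

\subsection{Convergence}

Assume A2, and define
\[
\rho(\theta)=\min_{s\in\R}\|(I-sA)(I-\theta A)\|,\qquad \Theta_*=4+2\sqrt2\approx6.83 .
\]
Moving $s$ to the nearest point of $[1/\lambda_p,1/\lambda_1]$ does not increase any $|1-s\lambda_i|$. The minimum is therefore attained on that interval, and $\rho$ is continuous.

\begin{theorem}\label{th:conv}
Let A1 and A2 hold. Suppose that $\theta_k$ lies in a compact interval $J$ whenever $\bx_k$ is near $\bx^*$, and let $\max_J\rho<r<1$. There are $\epsilon,C>0$, independent of $m$, such that $\|\bx_0-\bx^*\|<\epsilon$ implies that \eqref{eq:method} is well defined and
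\[
\|\bx_k-\bx^*\|\le Cr^k\|\bx_0-\bx^*\|\qquad\text{for all }k .
\]
\end{theorem}

\begin{corollary}\label{cor:conv}
Under A1 and A2, this conclusion holds for some $r<1$ in each of the following cases:
\begin{enumerate}
\item[(a)] the scale is capped at $\Theta$, or held fixed at $\Theta$, with $0<\Theta\le\Theta_*$;
\item[(b)] the scale is \eqref{eq:scale}, and either $\kappa<\Theta_*$ or $A$ has at most two distinct eigenvalues.
\end{enumerate}
Moreover, for each $1\le\Theta<\Theta_*$ there is $\tau_0<1$, depending only on $\Theta$, with the following property. If $\tau\ge\tau_0$, then in case (a) any $r$ with $\{\tau/(2-\tau)\}^2<r<1$ is allowed.
\end{corollary}

Since $\{\tau/(2-\tau)\}^2=\tau^4+O((1-\tau)^2)$, a capped iteration on a slow problem is guaranteed the asymptotic progress of about four MM steps at the price of two.

\section{Divergence for Landweber's method}\label{sec:div}

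Our main result shows that the original scale factor is unsafe even under A2.

\begin{theorem}\label{th:div}
For every $m\ge3$ there is a symmetric $3\times3$ matrix $A$, with $0\prec A\prec I$, having the following property. For every sufficiently small $\epsilon>0$ there is a strongly convex $f\in C^\infty(\R^3)$ such that:
\begin{enumerate}
\item[(i)] $f$ is minimized at $0$, $d^2f(0)=A$, $\|d^2f-A\|\le\epsilon$ everywhere, and $f(\bx)=\frac12\bx^TA\bx$ for $\|\bx\|\ge\epsilon$;
\item[(ii)] every neighborhood of $0$ contains a starting point from which L-BQN with memory $m$ and scale \eqref{eq:scale}, applied to \eqref{eq:landweber}, has $\|\bx_k\|\to\infty$ at a geometric rate;
\item[(iii)] every secant pair in these runs is exact.
\end{enumerate}
\end{theorem}

For the same $f$, the method with $m=0$ is locally convergent by Proposition~\ref{prop:sq}. Adding separate quadratic coordinates extends the theorem to all $p\ge3$, and Corollary~\ref{cor:conv}(b) rules out $p\le2$. Thus, for each $m\ge3$, A1 and A2 guarantee local convergence of L-BQN exactly in dimensions one and two.

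The constant in the remedy is also sharp, in the following sense.

\begin{theorem}\label{th:sharp}
Fix $\theta>0$. Iteration \eqref{eq:method} with $\theta_k\equiv\theta$ is locally convergent for every $m$ and every map satisfying A1 and A2 if and only if $\theta\le4+2\sqrt2$. For larger $\theta$, the conclusions of Theorem~\ref{th:div} hold with this fixed scale for all sufficiently large $m$.
\end{theorem}

Both proofs have two stages. We first solve the linear recurrence with a freely chosen history. An \emph{expanding orbit} is a sequence of nonzero vectors $(\bu_k)_{k\in\mathbb Z}$ satisfying \eqref{eq:rec}, with $\Pi_k=W_{k-m}\cdots W_k$, such that
\[
\bu_{k+N}=\Lambda U\bu_k\qquad\text{for all }k .
\]
Here $N\ge1$, $|\Lambda|>1$, and $U$ is an orthogonal matrix commuting with $A$. The second stage shows that the algorithm can acquire such a history by itself, arbitrarily close to the solution.

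\begin{lemma}\label{lem:launch}
Let $m\ge3$, let $A$ be a symmetric $3\times3$ matrix with $0\prec A\prec I$, and let the scale be constant or given by \eqref{eq:scale}. If an expanding orbit exists, then for every sufficiently small $\epsilon>0$ there is a strongly convex $f\in C^\infty(\R^3)$ satisfying (i)--(iii) with that scale.
\end{lemma}

For Theorem~\ref{th:div}, the orbit has $N=m+2$ and takes one long step per cycle. For fixed $m$ its growth factor $|\Lambda|$ is of order $\sqrt\kappa$ as $\kappa\to\infty$. For Theorem~\ref{th:sharp}, the residual turns slowly around a cone. The stored projections then act almost as a rotation, and lose almost no length.

\section{Conclusion}

L-BQN extends SQUAREM, but it does not inherit the convergence of SQUAREM. Accuracy of the stored information offers no protection, since all pairs in our examples are exact. For symmetric Jacobians, a cap on the initial scale gives a guarantee that is independent of memory length, and any cap in $[1,4+2\sqrt2)$ gives a provable acceleration of slow MM algorithms.

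Our results have limits. The divergent starting points are specially constructed, and we do not claim that they form a set of positive measure. A monotonicity safeguard would interrupt these runs, so the results argue for retaining one and do not contradict the experiments of \citet{ax}. For $m=1,2$ we prove failure only without A2. Finally, $4+2\sqrt2$ is sharp for fixed scales, and hence for any guarantee that uses only an upper bound on the scale. The particular rule \eqref{eq:cap} may tolerate a larger cap.

\section{Appendix}

\subsection{Proof of Theorem~\ref{th:conv}}

The residual need not decrease at each step, so we also track its projection $\by_k=\Pi_k\bu_k$. All constants below are independent of $m$ and $k$.

\begin{proof}
By A1 and the mean value inequality, there is a ball $\mathcal B$ around $\bx^*$ on which $\|G(\bx)\|$ and $\|\bx-\bx^*\|$ are comparable. Shrinking it if necessary, $\bx_j\in\mathcal B$ implies
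\[
\|\bv_j+A\bu_j\|\le C\|\bu_j\|^{1+d},\qquad \|\bv_j\|\ge\tfrac12\lambda_1\|\bu_j\| .
\]
Suppose that $\bx_0,\dots,\bx_k\in\mathcal B$, and put $\sigma_k=\sum_{j\le k}\|\bu_j\|^d$. Projections have norm at most one, so the sum in \eqref{eq:error} has norm at most $C\sigma_k$. If $\sigma_k$ is below a fixed small constant, then $H_k$ is bounded and $\bx_{k+1}\in\mathcal B$. Applying A1 again gives
\[
\|\bu_{k+1}-(I-\theta_kA)\by_k\|\le C\sigma_k\|\bu_k\| .
\]
For every $s\in\R$ we have $\|\by_{k+1}\|\le\|W_{k+1}\bu_{k+1}\|\le\|\bu_{k+1}+s\bv_{k+1}\|$. Choose $s\in[1/\lambda_p,1/\lambda_1]$ attaining $\rho(\theta_k)$, and write $\bar\rho=\max_J\rho$. For a constant $C_1$,
\[
\|\by_{k+1}\|\le\bar\rho\|\by_k\|+C_1\sigma_k\|\bu_k\|,\qquad
\|\bu_{k+1}\|\le C_1\|\by_k\|+C_1\sigma_k\|\bu_k\| .
\]
Let $\eta=\min\{1,(r-\bar\rho)/C_1\}$ and $\Phi_k=\|\by_k\|+\eta\|\bu_k\|$. Then $\Phi_{k+1}\le r\Phi_k$ whenever $2C_1\sigma_k\le r\eta$. If this holds through step $k$, then $\|\bu_j\|\le(2/\eta)r^j\|\bu_0\|$ for $j\le k+1$, and so
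\[
\sigma_{k+1}\le\frac{(2\|\bu_0\|/\eta)^d}{1-r^d}.
\]
For small $\|\bu_0\|$ this meets both smallness requirements, and induction completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conv}]
Suppose that $0<\theta\lambda_p<\Theta_*$. With $s=(3-2\sqrt2)\theta$ and $z=\theta\lambda/\Theta_*$,
\[
(1-s\lambda)(1-\theta\lambda)=1-8z+8z^2 .
\]
At each eigenvalue, $z\in(0,1)$ and this value lies in $[-1,1)$. It equals $-1$ only at $z=\frac12$, where a slight increase of $s$ raises it. Hence $\rho(\theta)<1$. If $A$ has at most two distinct eigenvalues and $0<\theta\le1/\lambda_1$, then $s=1/\lambda_p$ gives $\rho(\theta)\le1-1/\kappa$. Finally, the distance from $-\nu_k$ to $[1/\lambda_p,1/\lambda_1]$ tends to zero as $\bx_k\to\bx^*$. Continuity of $\rho$ now provides a suitable interval $J$ in (a) and (b).

For the last statement we may take $J=[1,\Theta]$, since $\lambda_p<1$. Put $l=1+\lambda_1$, so that $\{\tau/(2-\tau)\}^2=1-4\lambda_1/l^2$. We bound $P(\lambda)=(1-s\lambda)(1-\theta\lambda)$ on $[\lambda_1,1]$ for small $\lambda_1$.

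If $\theta\le\frac54$, take $s=4$. Then $P\ge-\frac9{16}$, and convexity gives $P\le\max\{1-4\lambda_1,\frac34\}$. If $\theta\ge\frac54$, take $s=\theta/(\theta l-1)$. Then $P(\lambda)=1-\theta s\lambda(l-\lambda)$ and $\theta sl^2\ge4$, so
\[
1-\frac{(\theta l)^2}{4(\theta l-1)}\le P(\lambda)\le1-\frac{4\lambda_1}{l^2}.
\]
The lower bound stays away from $-1$, because $\theta l$ remains in a compact subset of $(4-2\sqrt2,4+2\sqrt2)$. In both cases $|P|\le1-4\lambda_1/l^2$ once $\lambda_1$ is small enough in terms of $\Theta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:launch}}

When $\Pi_k\bu_k=0$, the linear method lands exactly on the solution. An arbitrarily small perturbation of $f$ can then dictate the next residual direction. We arrange for this to happen until the desired history has been stored.

\begin{proof}
\emph{Choosing the directions.} Let $(\bu_k)$ be the expanding orbit, and put $\bz_k=A\bu_k$ for $k\ge0$. The vector $W_0\cdots W_{m-1}\bu_{m-1}$ is orthogonal to $\bz_0$. Choose a nonzero $\bz_{-1}\perp\bz_0$ whose span contains it, and put $\bz_{-2}=\bz_{-1}\times\bz_0$. Let $\bq_1,\bq_2,\bq_3$ be orthonormal eigenvectors of $A$, and let $\bh\ne0$ be orthogonal to both $\bq_3$ and $\bz_{-2}$. Set
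\[
(\bz_{-8},\dots,\bz_{-3})=(\bq_1,\ \bq_2,\ \bq_3,\ \bq_3\times\bh,\ \bh,\ \bh\times\bz_{-2}).
\]
From now on $W_k$ projects onto $\bz_k^\perp$, and runs are indexed from $-8$. We claim that
\begin{equation}\label{eq:kill}
W_{\max\{k-m,-8\}}\cdots W_kA^{-1}\bz_k=0,\qquad -8\le k<m .
\end{equation}
For $k=-8,-7$ this holds because $\bz_k$ is an eigenvector. The consecutive triples ending at $-6,-4,-2,0$ are orthogonal bases, so each gives a zero product of projections. Since $m\ge3$, every window ending at $-6\le k\le m-2$ contains one of these triples. The case $k=m-1$ follows from the choice of $\bz_{-1}$.

\emph{Constructing the objective.} The set
\[
\mathcal R=\{\|A^{-1}\bu_k\|,\ \|(A^{-1}-I)\bu_k\|:k\in\mathbb Z\}
\]
is a finite union of geometric sequences with ratio $|\Lambda|$. It is therefore closed and discrete in $(0,\infty)$. Given positive numbers $s_{-8},\dots,s_m$, with $s_m$ an integer power of $|\Lambda|$, define
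\[
\tilde\bu_k=s_{\min\{k,m\}}A^{-1}\bz_k,\qquad
\bx_k=\begin{cases}-A^{-1}\tilde\bu_k,&k\ge m,\\ \bx_{k+1}-A^{-1}\tilde\bu_k,&-8\le k<m.\end{cases}
\]
We choose the $s_k$ in increasing order of $k$. For $k<m$, take $s_k$ so that the radii $\|A^{-1}\tilde\bu_k\|$ and $\|(A^{-1}-I)\tilde\bu_k\|$ avoid $\mathcal R$ and lie below $\epsilon$ and below all previously chosen cutoff supports. Choose a smooth cutoff $\chi_k$ equal to one near these two radii. Its support is to be a compact subset of $(0,\epsilon)\setminus\mathcal R$ lying below the earlier supports. Put
\[
\phi_k(\bx)=-\chi_k(\|\bx\|)\,\bx^TA\bx_{k+1}.
\]
The vector $\bx_{k+1}$ is linear in $s_{k+1},\dots,s_m$, which have yet to be chosen. By requiring them to be small enough, we ensure that $\chi_k=1$ near both $\|\bx_k\|$ and $\|\bx_k+\tilde\bu_k\|$. In the same way we can make any prescribed $C^j$ norm of $\phi_k$ as small as we wish.

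Repeat this construction for infinitely many runs, with starting points tending to zero. Require the $i$th perturbation constructed overall to have $C^{i+2}$ norm at most $\epsilon2^{-i}$. Let $f$ be $\frac12\bx^TA\bx$ plus the sum of all the perturbations. The series converges in every $C^j$ norm, and each of its terms vanishes near $0$. Thus $f$ is smooth and satisfies (i). For small $\epsilon$ it is strongly convex, with $d^2f\prec I$.

\emph{Verifying a run.} For $k<m$, we have $\nabla f(\bx)=A(\bx-\bx_{k+1})$ at both $\bx_k$ and $\bx_k+\tilde\bu_k$. For $k\ge m$, both points have norms in $\mathcal R$, so $\nabla f(\bx)=A\bx$ at both. In either case $G(\bx_k)=\tilde\bu_k$, and the secant pair is the exact pair $(\tilde\bu_k,-A\tilde\bu_k)$. By \eqref{eq:error}, the next iterate is
\[
\bx_k+A^{-1}\tilde\bu_k-A^{-1}(I-\theta_kA)\Pi_k\tilde\bu_k .
\]
For $k<m$ this equals $\bx_{k+1}$ by \eqref{eq:kill}. For $k\ge m$ it equals $\bx_{k+1}$ by \eqref{eq:rec}, since $W_j$ and $\theta_j$ depend only on directions. The run therefore follows a multiple of the expanding orbit from time $m$ on, which proves (ii) and (iii).
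\end{proof}

\subsection{Proof of Theorem~\ref{th:div}}

By Lemma~\ref{lem:launch} it suffices to find an expanding orbit. With scale \eqref{eq:scale}, recurrence \eqref{eq:rec} is unchanged when $A$ is multiplied by a positive constant. We may therefore work with
\[
A=\begin{pmatrix}E\gamma^4&0&0\\0&1&\gamma\\0&\gamma&1\end{pmatrix},\qquad E>0,\quad 0<\gamma\ll1,
\]
and halve it at the end. Write its lower block as $B=I+\gamma Z$, where $Z$ exchanges the two coordinates. Let $N=m+2$ and $U=\operatorname{diag}(-1,1,1)$. We seek the directions of $A\bu_k$ in the form
\begin{equation}\label{eq:ansatz}
\bz_0=(a,1,\gamma\xi_0),\qquad \bz_1=(\gamma^7b_1,1,\gamma\xi_1),\qquad
\bz_k=(\gamma^3b_k,\gamma\xi_k,1)\quad(2\le k\le m+1),
\end{equation}
extended by $\bz_{k+N}=U\bz_k$. Now $W_k$ projects onto $\bz_k^\perp$, and $\theta_k=\bz_k^TA^{-1}\bz_k/\bz_k^T\bz_k$. We need scalars $\ell_k$ with
\begin{equation}\label{eq:close}
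A(I-\theta_kA)W_{k-m}\cdots W_kA^{-1}\bz_k=\ell_k\bz_{k+1},\qquad 0\le k\le m+1 .
\end{equation}
Since $U$ commutes with $A$, suitable multiples of the vectors $A^{-1}\bz_k$ then form an orbit with $\Lambda=\ell_0\cdots\ell_{m+1}$.

Normalizing each left side of \eqref{eq:close} as in \eqref{eq:ansatz} gives $2N$ equations in the $2N+1$ unknowns $a,b_k,\xi_k,E$. We show that they extend analytically to $\gamma=0$, and then solve them there. Abbreviate
\[
X=\xi_0-\xi_1,\qquad \Sigma=\xi_1+\xi_{m+1},\qquad \Delta=\frac{X}{1+a^2},\qquad
D=\frac{E(\xi_1+\xi_2)}{b_{m+1}}-b_2 .
\]
Also put $c_1=0$, $c_k=b_k^2/E$ for $k\ge2$, and, as a notational convention, $\xi_{m+2}=-\xi_0$. Call the parameters \emph{admissible} if $E>0$ and none of $a,b_2,\dots,b_{m+1},\Sigma+\Delta,D$ vanishes.

\begin{lemma}\label{lem:limit}
Near admissible parameters, the normalized equations extend analytically to $\gamma=0$. After clearing nonzero denominators, they read there
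\begin{align}
&b_1=0,\qquad b_3=\dots=b_{m+1}=E/a,\qquad \xi_1+\xi_2=2,\qquad aD=E,\label{eq:L1}\\
&2\xi_k+\xi_{k+1}+\xi_{k+2}=2+c_k\qquad(1\le k\le m),\label{eq:L2}\\
&X+2\Sigma=2+c_{m+1},\label{eq:L3}\\
&b_2(\Sigma+\Delta)=-Ea\Delta .\label{eq:L4}
\end{align}
Moreover, $\gamma^2\ell_0\cdots\ell_{m+1}$ extends analytically and is nonzero at $\gamma=0$.
\end{lemma}

\begin{proof}
All expressions are rational. In this proof, $O(\gamma^j)$ means $\gamma^j$ times a function that is jointly analytic in $\gamma$ and the parameters. Put $\mu_k=1-2\xi_k+c_k$. Using $B^{-1}=(I-\gamma Z)/(1-\gamma^2)$, we find $\theta_k=1+\gamma^2\mu_k+O(\gamma^4)$ for $1\le k\le m+1$. Since $W_kA^{-1}\bz_k=A^{-1}\bz_k-\theta_k\bz_k$,
\begin{align}
W_1A^{-1}\bz_1&=-\gamma\{(0,-\gamma\xi_1,1)+O(\gamma^2)\},\label{eq:w1}\\
W_kA^{-1}\bz_k&=\frac{b_k}{E\gamma}\{(1,-\gamma^2E/b_k,0)+O(\gamma^3)\},\qquad 2\le k\le m+1.\label{eq:wk}
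\end{align}
For $1\le k\le m+1$ we also have the block decomposition
\begin{equation}\label{eq:block}
A(I-\theta_kA)=\bigl[E\gamma^4+O(\gamma^8)\bigr]\oplus\bigl[-\gamma\{Z+\gamma(1+\mu_k)I+O(\gamma^2)\}\bigr].
\end{equation}
We use two rules repeatedly.
\begin{enumerate}
\item[(R1)] For $2\le j\le m+1$, projection onto $(U\bz_j)^\perp$ sends $(\sigma,\eta,O(\gamma))$ to $(\sigma,\eta,-\gamma\xi_j\eta)+O(\gamma^2)$.
\item[(R2)] If $\eta\ne0$, the matrix \eqref{eq:block} sends $(\sigma,\eta,\gamma\chi\eta)$ to $-\gamma\{\eta+O(\gamma)\}(\gamma^3b,\gamma\xi,1)$, where $b=-E\sigma/\eta+O(\gamma)$ and $\xi=1+\mu_k+\chi+O(\gamma)$.
\end{enumerate}
For $0\le k<m$, the vectors of negative index in the window are $U\bz_{m+1},\dots,U\bz_{k+2}$, and their projections are applied in that order.

\emph{Step $k=0$.} Here
\[
A^{-1}\bz_0=\frac{a}{E\gamma^4}\{(1,0,0)+O(\gamma^4)\},\qquad
\theta_0=\frac{a^2+O(\gamma^2)}{(1+a^2)E\gamma^4},
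\]
and
\begin{equation}\label{eq:W0}
W_0(1,0,0)=\frac{(1,-a,-\gamma a\xi_0)}{1+a^2}+O(\gamma^2).
\end{equation}
By (R1), the older projections change the numerator to $(1,-a,\gamma a\xi_2)$. The matrix $A(I-\theta_0A)$ equals $-\theta_0\{O(\gamma^8)\oplus(B^2+O(\gamma^4))\}$. The output is therefore proportional to $(O(\gamma^8),1,\gamma(2-\xi_2)+O(\gamma^2))$. In the limit, $b_1=0$ and $\xi_1=2-\xi_2$. The factor $\ell_0$ has exact order $\gamma^{-8}$.

\emph{Step $k=1$.} The projection $W_0$ sends the vector in braces in \eqref{eq:w1} to
\[
(-\gamma a\Delta,\,-\gamma(\xi_1+\Delta),\,1)+O(\gamma^2).
\]
Next, $W_{-1}$ subtracts $\{1+O(\gamma^2)\}U\bz_{m+1}$ and leaves $-\gamma\{(a\Delta,\Sigma+\Delta,0)+O(\gamma)\}$. Rules (R1) and (R2) give \eqref{eq:L4} and $\xi_2=1+\mu_1-\xi_3$. The factor $\ell_1$ has exact order $\gamma^3$.

\emph{Steps $2\le k\le m$.} The vector in braces in \eqref{eq:wk} has the form $(1,0,0)+O(\gamma^2)$, which $W_{k-1},\dots,W_1$ preserve. Apply \eqref{eq:W0}, then (R1), then (R2). In (R2) we have $\sigma/\eta=-1/a$ in the limit. We have $\chi=-\xi_{k+2}$ for $k<m$, and $\chi=\xi_0=-\xi_{m+2}$ for $k=m$. Hence $b_{k+1}=E/a$ and $\xi_{k+1}=1+\mu_k-\xi_{k+2}$. The factor $\ell_k$ has a nonzero limit.

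\emph{Step $k=m+1$.} The window now consists of $\bz_1,\dots,\bz_{m+1}$. Put $q=E/b_{m+1}$. The projections $W_m,\dots,W_2$ preserve the form $(1,-\gamma^2q,0)+O(\gamma^3)$ of the vector in \eqref{eq:wk}. Orthogonality to $\bz_2$ then makes its third coordinate $\gamma^3(q\xi_2-b_2)+O(\gamma^4)$. The projection $W_1$ adds $\{\gamma^2q+O(\gamma^3)\}\bz_1$. Reading the second coordinate from orthogonality to $\bz_1$, we obtain
\[
\bigl(1+O(\gamma^3),\ -\gamma^4\xi_1D+O(\gamma^5),\ \gamma^3D+O(\gamma^4)\bigr).
\]
The matrix \eqref{eq:block} sends this to
\[
-\gamma^4\{D+O(\gamma)\}\bigl(-E/D+O(\gamma),\ 1,\ \gamma(1+\mu_{m+1}-\xi_1)+O(\gamma^2)\bigr).
\]
Matching with $U\bz_0=(-a,1,\gamma\xi_0)$ gives $aD=E$ and $\xi_0=1+\mu_{m+1}-\xi_1$, which is \eqref{eq:L3}. The factor $\ell_{m+1}$ has exact order $\gamma^3$. The product of all the factors has exact order $\gamma^{-8+3+3}=\gamma^{-2}$.
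\end{proof}

\begin{lemma}\label{lem:solve}
For every $m\ge3$, the system \eqref{eq:L1}--\eqref{eq:L4} has an admissible solution at which its Jacobian has full row rank.
\end{lemma}

\begin{proof}
Replace $E,b_2$ by the variables $K=E/a^2$ and $\omega=ab_2/E$, and write $t=\xi_1$. For $\omega>-1$ and $a\ne0$, Eqs.~\eqref{eq:L1}--\eqref{eq:L2} determine the other unknowns one at a time from $(t,\omega,a)$, each with a nonzero pivot. They give $K=2/(1+\omega)$, $c_2=K\omega^2$, $c_k=K$ for $k\ge3$, and
\[
\xi_2=2-t,\qquad \xi_3=-t,\qquad \xi_4=3t-2+K\omega^2 .
\]
The shifted variables $\zeta_k=\xi_k-(2+K)/4$ satisfy $\zeta_{k+2}=-\zeta_{k+1}-2\zeta_k$ for $3\le k\le m$. Each step of this recurrence doubles the form $Q(x,y)=2x^2+xy+y^2$, so
\begin{equation}\label{eq:Q}
Q(\zeta_{m+1},\zeta_{m+2})=2^{m-2}Q(\zeta_3,\zeta_4).
\end{equation}
Also $2\zeta_{m+1}-\zeta_{m+2}=\alpha\zeta_3+\beta\zeta_4$, where $(\alpha,\beta)$ is obtained from $(2,-1)$ by applying $(\alpha,\beta)\mapsto(-2\beta,\alpha-\beta)$ a total of $m-2$ times. In particular, $\beta$ is an odd integer. The two remaining equations \eqref{eq:L3} and \eqref{eq:L4} become
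\begin{align}
(1-\alpha+3\beta)\,t&=\tfrac14(3+\alpha+\beta)(2+K)+\beta(2-K\omega^2),\label{eq:M1}\\
a^2(\omega\Sigma+X)&=-\omega(\Sigma+X).\label{eq:M2}
\end{align}
Here $X$ and $\Sigma$ depend only on $(t,\omega)$. It suffices to find a solution of \eqref{eq:M1} with $\omega>-1$, at which that equation has nonzero gradient and
\begin{equation}\label{eq:sign}
\omega(\Sigma+X)(\omega\Sigma+X)<0 .
\end{equation}
Indeed, \eqref{eq:M2} then has a simple root $a>0$, which gives full rank. Also $E>0$, and $b_2,\dots,b_{m+1}$ and $D$ are nonzero. If $\Sigma+\Delta$ vanished, \eqref{eq:L4} would force $X=\Sigma=0$, contrary to \eqref{eq:L3}. So the solution is admissible.

\emph{Case 1: $1-\alpha+3\beta\ne0$.} Eq.~\eqref{eq:M1} determines $t$ smoothly from $\omega$. We show that $X\ne0$ and $\Sigma+X\ne0$ at $\omega=0$. Then \eqref{eq:sign} holds for small $\omega$ of the appropriate sign. At $\omega=0$ we have $K=2$, $X+2\Sigma=4$ and $Q(\zeta_3,\zeta_4)=8t^2-14t+14$.

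If $X=0$, then $(\zeta_{m+1},\zeta_{m+2})=(1-t,-1-t)$. The left side of \eqref{eq:Q} is $4t^2-2t+2$, which is less than $2(8t^2-14t+14)$ for all real $t$. This is a contradiction.

If $\Sigma+X=0$, then $\zeta_{m+1}=\zeta_{m+2}=3-t$. The left side of \eqref{eq:Q} is $4(3-t)^2$, which is always less than $4(8t^2-14t+14)$. This excludes $m\ge4$. For $m=3$ we have $(\alpha,\beta)=(2,3)$ and $t=7/4$, and the two sides of \eqref{eq:Q} would be $25/4$ and $28$.

\emph{Case 2: $1-\alpha+3\beta=0$.} Now $t$ is free, and \eqref{eq:M1} is equivalent to
\[
\omega^2-(2+1/\beta)\omega-(3+2/\beta)=0 .
\]
At $\omega=1$ the left side is $-4-3/\beta<0$, so there is a simple root $\omega>1$. Fix this root.

The affine function $t\mapsto X$ is not constant. To see this, note that the derivatives of the $\zeta_k$ in $t$ obey the same recurrence, and hence \eqref{eq:Q}, starting from $(-1,3)$. If $X$ were constant, then $\Sigma$ would be constant by \eqref{eq:L3}, and the last two derivatives would be $(-1,-1)$. This would give $4=2^{m-2}\cdot8$, which is false.

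We can therefore give $X$ any real value. By \eqref{eq:L3},
\[
2(\Sigma+X)=2+K+X,\qquad 2(\omega\Sigma+X)=\omega(2+K)+(2-\omega)X .
\]
At $X=-(2+K)$ the first expression vanishes, and the second equals $2(\omega-1)(2+K)>0$. Taking $X$ slightly smaller gives \eqref{eq:sign}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:div}]
By Lemmas~\ref{lem:limit} and~\ref{lem:solve} and the implicit function theorem, \eqref{eq:close} has a solution for all small $\gamma>0$, with parameters tending to an admissible point. Then $\gamma^2|\Lambda|$ has a positive limit, so the orbit is expanding for small $\gamma$. Since $\kappa$ has order $\gamma^{-4}$, the factor $|\Lambda|$ has order $\sqrt\kappa$. Applying Lemma~\ref{lem:launch} to $A/2$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sharp}}

\begin{proof}
Sufficiency is Corollary~\ref{cor:conv}(a). Let $\theta>\Theta_*$. We construct an expanding orbit with $N=1$ for $A=\operatorname{diag}(a,a,b)$, where $1/\theta<a<b<1$.

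Let $c=j/l\in(0,1)$ be rational with $l$ odd, and put $s=\sqrt{1-c^2}$. Define the orthonormal vectors $\bz=(s,0,c)$, $\bn=(c,0,-s)$ and $\be=(0,1,0)$. Let $R(T)$ be rotation by the angle $T$ about the third axis, and let $P=I-\bz\bz^T$. We try
\[
\bu_k=\Lambda^kR(kT/m)A^{-1}\bz .
\]
Then $W_k=R(kT/m)PR(-kT/m)$ and $W_0\bu_0=sc(1/a-1/b)\bn$. By rotational symmetry, \eqref{eq:rec} holds for all $k$ provided that
\begin{equation}\label{eq:cone}
sc(1/a-1/b)\,A(I-\theta A)Y_m(T)=\Lambda\bz,\qquad
Y_m(T)=R(-T-T/m)\{PR(T/m)P\}^m\bn .
\end{equation}
On the plane with basis $\bn,\be$, we have $PR(\delta)P=I+c\delta\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)+O(\delta^2)$. Hence, locally uniformly in $T$,
\[
Y_m(T)\to Y(T)=R(-T)\{\bn\cos cT+\be\sin cT\}\qquad\text{as }m\to\infty .
\]
The second coordinate of $Y$ is $\cos T\sin cT-c\sin T\cos cT$, and its derivative is $-s^2\sin T\sin cT$. This coordinate vanishes at $T=l\pi$ and is strictly monotone nearby. Moreover $Y(l\pi)=\pm(c,0,s)$. By the intermediate value theorem, for all large $m$ there are $T_m\to l\pi$ with
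\[
Y_m(T_m)=\pm(c_m,0,s_m),\qquad (c_m,s_m)\to(c,s).
\]
These quantities do not depend on $a$ or $b$. Eq.~\eqref{eq:cone} now holds for some $\Lambda$ as soon as
\begin{equation}\label{eq:ratio}
\frac{a(\theta a-1)}{b(\theta b-1)}=\frac{ss_m}{cc_m},
\qquad\text{and then}\qquad
|\Lambda|=ss_m(b/a-1)(\theta b-1).
\end{equation}

Choose $b<1$ so that $t=\theta b>\Theta_*$. With $(c_m,s_m)$ replaced by $(c,s)$, the choice $s^2=(t-2)/(5t-6)$ gives $a=b/2$ and
\[
|\Lambda|=\frac{(t-1)(t-2)}{5t-6}>1,
\]
because $t^2-8t+8>0$. The function $a(\theta a-1)$ is strictly increasing for $a>1/\theta$, so the solution $a$ of \eqref{eq:ratio} depends continuously on its right side. Take $c$ to be a rational with odd denominator, close enough to the value just found, and then take $m$ large. The resulting $a$ lies in $(1/\theta,b)$, and $|\Lambda|>1$. Lemma~\ref{lem:launch} completes the proof.
\end{proof}

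\end{document}
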